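# An Inverse-Square-Logarithmic Law for the Jitter Margin of Delayed Robot-Mediated Dyadic Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to constant factors, how much delay variation (jitter) two linear mass–damper robots can tolerate when they are joined by a virtual spring over a link of large round-trip latency $D$. Operator forces are set to zero, and the jitter margin $J(D)$ refers to worst-case measurable jitter. There are two stiffness thresholds $k_J<k_m$, equal to $b^2/4m$ and $b^2/2m$ for identical robots. Below $k_J$ the margin stays bounded away from zero, and above $k_m$ it vanishes for large $D$. Strictly between them, **$J(D)$ has exact order $1/\log^2D$**, whereas the small-gain criterion certifies only order $1/D$. Both bounds are proved for stable, strictly proper, rational scalar loops with unit static gain. The lower bound requires a unique nondegenerate gain maximum at zero frequency. The upper bound requires that the transfer function is not a ridge function.

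**Index Terms**—Dyadic interaction, time-varying delay, jitter margin, delay-independent stability.

## I. Introduction

Remote haptic cooperation, for example between a therapist and a patient, depends on a coupling that remains stable over a network. Du *et al.* [1] studied two robots joined by a delayed virtual spring. They identified a critical stiffness below which every constant delay is tolerated, and recommended this range for networks with unpredictable delay. Similar constant-delay criteria are known for multi-agent agreement [2], [3]. The case of a delay that changes during the interaction was left open in [1].

The usual robustness arguments are weak in this setting. A common displacement of both robots meets no restoring force, so the loop gain equals one at zero frequency. A long delay then creates many almost undamped modes, which a varying delay can couple. Small-gain estimates leave open whether the true tolerance decays like $1/D$ or does not decay at all.

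This study shows that neither is the case. For identical robots with $b^2/4m<k<b^2/2m$,

$$\frac{c}{\log^2D}\le J(D)\le\frac{C}{\log^2D}\qquad(D\ge D_0).\tag{1}$$

The lower bound means that jitter of small amplitude $\varepsilon$ is harmless for latencies from $D_0$ up to $e^{c/\sqrt\varepsilon}$. The upper bound means that no fixed jitter amplitude is tolerated at every latency, although every constant delay is.

We first state both bounds for a general loop. We then classify heterogeneous dyads and evaluate the thresholds for the robots identified in [1]. The proofs are given in the Appendix.

## II. Problem Formulation and Review of Jitter Criteria

### A. System Modelling and Problem Statement

With zero operator forces and time-varying delays, the model of [1] reads

$$m_i\ddot x_i+b_i\dot x_i=k\,[x_{3-i}(t-\delta_i(t))-x_i(t)],\qquad i=1,2,\tag{2}$$

where $m_i,b_i,k>0$. Put $G_i(s)=k/(m_is^2+b_is+k)$. If one delay is constant, (2) is the case $G=G_1G_2$ of the loop

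$$x=G\,[\,x(t-\delta(t))\,].\tag{3}$$

Throughout, $G$ is real, rational, stable and strictly proper, with $G(0)=1$. Its impulse response is $g$, and $-\alpha<0$ is the largest real part of its poles. Solutions refer to a minimal realisation with a continuous initial history. A time unit is fixed.

**Definition 1.** The *jitter margin* $J(D)$ of (3) is the supremum of those $\varepsilon\in[0,1]$ for which every solution converges to a constant whenever $\delta$ is measurable and $|\delta(t)-D|\le\varepsilon$. It is zero if there is no such $\varepsilon$. For the dyad (2), both delays may vary, subject to $|\delta_i(t)-D/2|\le\varepsilon$.

### B. Limitations of Existing Frameworks

Energy-based conditions for position coupling allow varying delays and nonlinear robots [4]. At fixed damping, however, they require a stiffness of order $1/D$. Maximum-principle arguments tolerate arbitrary bounded delays in first-order consensus [5], but do not apply directly to oscillatory loops. Redesigned controllers can also tolerate such delays [6], but they replace the coupling under study.

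The closest quantitative result is the small-gain criterion of Kao and Lincoln [7]. For (3), it requires

$$\varepsilon\,\sup_{\omega\ne0}\left|\frac{\omega\,G(j\omega)}{1-G(j\omega)e^{-j\omega D}}\right|$$

to lie below a numerical constant. The loop phase first reaches $-2\pi$ at a frequency of order $1/D$, where $1-|G|=O(D^{-2})$. The criterion therefore certifies at most $\varepsilon=O(1/D)$, and it gives no upper bound on $J(D)$.

### C. Methodology

We view successive round trips as the evolution of a spatial profile, following Giacomelli and Politi [8]. The filter diffuses the profile, and jitter acts as a small drift. On an exponential tail, this drift resembles a bounded potential.

Khanin, Khmelev and Sobolevskii [9] showed that a bounded time-dependent potential can accelerate action-minimising paths, but only logarithmically in time. That is the mechanism behind (1): each doubling of scale can change the logarithmic slope of a tail by order $\sqrt\varepsilon$. Their theorem does not apply here, because our kernel changes sign and the loop is closed. Our proofs also borrow the saddlepoint method [10] and the logarithmic semiconvexity familiar from the heat equation [11].

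## III. Analytical Derivation of the Jitter Margin

### A. Generalised Loop Architecture

The first result assumes the nondegenerate form of the constant-delay criterion:

$$|G(j\omega)|^2\le\frac1{1+c\,\omega^2}\quad\text{for some }c>0\text{ and all real }\omega.\tag{4}$$

**Theorem 1.** *If (4) holds, there are $c,D_0>0$ such that $J(D)\ge c/\log^2D$ for all $D\ge D_0$. This also holds for the dyad (2), with both delays varying, when $G_1G_2$ satisfies (4).*

We call $G$ a *ridge function* if

$$|G(\sigma+j\omega)|\le|G(\sigma)|\qquad(\sigma>-\alpha,\ \omega\in\mathbb R).\tag{5}$$

This property is classical for transforms of positive measures [12]. Its polynomial analogue governs the positivity of high powers [13].

**Theorem 2.** *If $G$ is not a ridge function, there are $C,D_0>0$ with the following property. For every $D\ge D_0$, some measurable delay with $|\delta(t)-D|\le C/\log^2D$ admits a solution of (3) for which $\sup_{0\le r\le t}|x(r)|$ grows exponentially in $t$.*

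Thus (1) holds for every loop that satisfies (4) and violates (5). The proofs are in Appendices A and B.

### B. Explicit Boundaries for Heterogeneous Dyadic Systems

Let $k_m$ be the supremum of the stiffnesses for which $G_1G_2$ satisfies (4). Define

$$\gamma=\min_i\frac{b_i}{2m_i},\qquad k_J=\max_i\ \gamma\,(b_i-m_i\gamma).\tag{6}$$

For identical robots, $k_J=b^2/4m$, and $k_m=b^2/2m$ as in [1].

**Theorem 3.** *For the dyad (2), $0<k_J<k_m<\infty$. For fixed parameters and all sufficiently large $D$:*

1. *if $k<k_J$, then $J(D)\ge c>0$;*
2. *if $k_J<k<k_m$, then $c/\log^2D\le J(D)\le C/\log^2D$;*
3. *if $k>k_m$, then $J(D)=0$.*

*The constants do not depend on $D$. Jitter in one direction suffices for the upper bound in case 2.*

The proof is in Appendix C.

### C. Extension to Virtual Proxy Architectures

Consider the proxy architecture of [1], with positive parameters and jitter in one direction. Put $P_i=m_is^2+b_is+k_i$ and $P_p=m_ps^2+b_ps+k_1+k_2$. The loop is (3) with

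$$G=\frac{k_2^2P_1}{(P_pP_1-k_1^2)\,P_2}.$$

This function is stable and strictly proper, and $G(0)=1$. Theorems 1 and 2 therefore apply under their respective conditions.

## IV. Thresholds for Empirical Dyadic Robots

The H-MAN parameters identified in [1] give the following values.

| Axis | $k_J$ (N/m) | $k_m$ (N/m) |
|---|---|---|
| x | 17.9 | 35.6 |
| y | 22.3 | 39.4 |

For this linear model, the law (1) thus governs about half of the stiffness range that tolerates every constant delay.

## V. Discussion

The two thresholds serve different purposes. The threshold $k_m$ concerns an unknown constant delay, while $k_J$ concerns a jitter tolerance that does not deteriorate with latency. Between them, the tolerance does deteriorate, but far more slowly than the small-gain estimate suggests.

The results have several limitations. They are asymptotic, and the constants in (1) are neither matched nor evaluated. The destabilising jitter is adversarial and its guaranteed growth rate is very small, so Theorem 2 does not predict failure on a typical network. The endpoints $k=k_J$ and $k=k_m$ are not classified. Operator feedback is not modelled; in particular, a grounded arm stiffness makes $G(0)<1$.

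## VI. Conclusion

This study found the order of the large-latency jitter margin of the linear dyadic spring coupling, for all stiffnesses other than the two threshold values. Between the thresholds it is $1/\log^2D$. The same law holds for every loop of the form (3) that satisfies the gain condition (4) and is not a ridge function.

## Appendix

The positive constants $c,C$ may change from line to line and are independent of $D$ and $\varepsilon$. Convolutions are over $\mathbb R$, and $\hat f(s)=\int f(t)e^{-st}dt$. Derivative bounds are understood almost everywhere.

### A. Proof of Theorem 1

#### 1) Kernel estimates

Put $\bar t=-G'(0)$, $T=D+\bar t$, $h(t)=g(t+\bar t)$ and $H=\log\hat h$ near zero. One round trip without jitter is the causal operator

$$(Sy)(t)=(g*y)(t-D)=(h*y)(t-T).$$

We have $H(0)=H'(0)=0$. By (4), continuity and strict properness, there is $\sigma_1\in(0,\alpha)$ such that

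$$H''(\sigma)\ge c,\qquad|\hat h(\sigma+j\omega)|\le e^{H(\sigma)}(1+c\omega^2)^{-1/2}\qquad(|\sigma|\le\sigma_1).\tag{7}$$

Define

$$I(z)=\max_{|\sigma|\le\sigma_1}(-\sigma z-H(\sigma)),\qquad\Gamma_n(t)=n^{-1/2}e^{-nI(t/n)}.$$

Then $I(0)=I'(0)=0$, the derivative $I'$ is Lipschitz, and $I(z)\ge c\min(z^2,|z|)$.

**Lemma 1.** *There is $\sigma_0\in(0,\alpha/4)$ such that every $y>0$ with $|\dot y|\le\sigma_0y$ on $\mathbb R$ satisfies*

$$|h^{*n}|*y\le C\,\Gamma_n*y\le C^2\,h^{*n}*y\qquad(n\ge1).$$

*Proof.* For $n\ge2$, invert $\hat h^n$ along $\Re s=\sigma$. By (7), $|h^{*n}(t)|\le Cn^{-1/2}e^{nH(\sigma)+\sigma t}$. Minimising over $\sigma$ gives $|h^{*n}|\le C\Gamma_n$, which is immediate for $n=1$.

If $t=-nH'(\sigma)$, substitute $\omega=\xi/\sqrt n$ in the same integral. Dominated convergence gives $h^{*n}(t)/\Gamma_n(t)\to(2\pi H''(\sigma))^{-1/2}$, uniformly in $|\sigma|\le\sigma_1$. Hence $h^{*n}\ge c\Gamma_n$ on an interval $|t|\le c_0n$ for large $n$.

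For small $\sigma_0$, the region $|t|>c_0n$ contributes at most $Ce^{-cn}y$ to $\Gamma_n*y$, whereas $\Gamma_n*y\ge ce^{-\sigma_0\sqrt n}y$. This proves the lemma for $n\ge n_1$, where $n_1$ does not increase as $\sigma_0$ decreases. For the remaining $n$, decrease $\sigma_0$ until $h^{*n}*y\ge y/2$. ∎

Inversion along $\Re s=\pm n^{-1/2}$ also gives, for large $n$,

$$|(h^{*n})'(t)|\le Cn^{-1}e^{-|t|/\sqrt n}.\tag{8}$$

#### 2) A self-improving slope bound

**Lemma 2.** *There are $c_*,D_0>0$ such that the following holds for $D\ge D_0$ and $\eta=c_*/\log^2D$. Suppose that on $(-\infty,t_0]$*

$$y>0,\qquad|\dot y|\le\sigma_0y,\qquad|e|+|\dot e|\le\eta y,\quad\text{where }e=y-Sy.$$

*Then $|\dot y|\le\sigma_0y/2$ there.*

*Proof.* Continue $y$ as a constant after $t_0$, and put $u=\log y$. On $(-\infty,t_0]$, causality and Lemma 1 give

$$|S^iy-S^{i+1}y|=|S^ie|\le C\eta\,S^iy\qquad(i\ge0).$$

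Consequently,

$$|u(t)-\log(\Gamma_n*y)(t-nT)|\le C(1+\eta n)\qquad(t\le t_0).\tag{9}$$

The case $n=1$ gives the near-periodicity $|u(t)-u(t-T)|\le C$.

For each $r$, the function $t\mapsto e^{Ct^2/n}\Gamma_n(t-r)$ is log-convex. Positive integrals preserve log-convexity, so $\log(\Gamma_n*y)+Ct^2/n$ is convex. On an interval of length $R$ in $(-\infty,t_0]$, apply (9) with $n=\lceil R/\sqrt\eta\rceil$. This yields

$$u\le(\text{the chord of }u)+C(1+\sqrt\eta\,R).\tag{10}$$

Taking $R=T$ and using near-periodicity shows that $u$ oscillates by at most $C(1+\sqrt\eta\,T)$ on intervals of length $2T$.

For $t\le t_0-2T$ and $1\le|r|\le T$, (10) gives

$$\frac{u(t+r)-u(t)}{|r|}\le\frac{u(t+2r)-u(t)}{2|r|}+C\Big(\sqrt\eta+\frac1{|r|}\Big).$$

Double $r$ until its modulus lies in $[T,2T]$. There are $O(\log T)$ steps, so

$$u(t+r)-u(t)\le C+q|r|,\qquad q=C(\sqrt\eta\log T+1/T).\tag{11}$$

Near-periodicity, the assumed slope bound and the constant continuation extend (11) to all real $t$ and $r$.

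Now let $n$ be large, with $q\le1/(2\sqrt n)$ and $\eta n\le1$. By (8), (11) and (9),

$$|(S^ny)'(t)|\le Cn^{-1/2}y(t-nT)\le Cn^{-1/2}(\Gamma_n*y)(t-nT)\le Cn^{-1/2}y(t).$$

Also $|S^i\dot e|\le C\eta y$ for $i<n$. Differentiating $y=S^ny+\sum_{i<n}S^ie$ gives $|\dot y|\le C(n^{-1/2}+n\eta)y$, with $C$ independent of $n$. Choose first $n$, then $c_*$ and $D_0$. ∎

#### 3) Uniform stability

Let $\varepsilon$ be a sufficiently small constant multiple of $\eta$. Take initial data within $\rho>0$ of an equilibrium. Subtract $x(0)$ from the solution and redefine $x=0$ for $t\le0$. Then $e=x-Sx$ satisfies

$$|e(t)|+|\dot e(t)|\le C\varepsilon\sup_{r\ge-2}e^{-\alpha r/2}|\dot x(t-D-r)|+K\rho\,e^{-\alpha t/2}\mathbf 1_{t\ge0}.\tag{12}$$

Here $K$ may depend on $D$, but not on the jitter. Indeed, apart from the decaying effect of the initial data, $e=g*[x(\cdot-\delta)-x(\cdot-D)]$.

For the dyad take $x=x_1$, let $g_i$ be the impulse response of $G_i$, and put $e_i=x_{3-i}(\cdot-\delta_i)-x_{3-i}(\cdot-D/2)$. Up to initial terms,

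$$e=g_1*e_1+(g*e_2)(\cdot-D/2),$$

$$\dot x_2(t)=\int\dot g_2(r)\,[x_1(t-r-\delta_2(t-r))-x_1(t-D/2)]\,dr.$$

The mean value inequality again gives (12).

Let $y=K\rho/\varepsilon\pm x$. Suppose that $y>0$ and $|\dot y|\le\sigma_0y$ up to time $t_0$, as is true for $t_0=0$. For $t\le t_0+1$, the right side of (12) is at most $C\varepsilon y(t-D)$, while $Sy(t)\ge cy(t-D)$. Thus $y>0$ and $|e|+|\dot e|\le C\varepsilon y$ up to $t_0+1$.

Lemma 2 halves the slope bound up to $t_0$. Since $(Sy)'$ is continuous and $|\dot e|\le C\varepsilon y$, the original bound extends beyond $t_0$. It therefore holds for all time. Both choices of $y$ stay positive, so

$$|x(t)|\le K\rho/\varepsilon.\tag{13}$$

#### 4) Convergence

Let $\underline x=\liminf_{t\to\infty}x(t)$, and fix $\theta>0$. Put $z(t)=Me^{-\varepsilon t/T}$, so that $Sz=(1+O(\varepsilon))z$ with a constant factor. Choose $M$ so large that $\varepsilon z$ dominates the last term of (12) and

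$$y_a:=x-\underline x+a+z\ge(\theta+z)/2\qquad(a\ge\theta).$$

The number $\Lambda(a)=\operatorname{ess\,sup}|\dot y_a|/y_a$ is continuous in $a$, and is below $\sigma_0$ for large $a$. If $\Lambda(a)\le\sigma_0$, then $|\dot x|\le Cy_a$. As above, (12) and Lemma 2 then give $\Lambda(a)\le\sigma_0/2$. By continuity, $\Lambda(\theta)\le\sigma_0/2$.

Take $t_n\to\infty$ with $x(t_n)\to\underline x$. Since $\theta$ was arbitrary, $x(t_n+\cdot)\to\underline x$ locally uniformly. The histories and filter states at $t_n$ therefore approach an equilibrium. Restarting (13) at $t_n$ gives $x(t)\to\underline x$. ∎

### B. Proof of Theorem 2

We construct a jitter cycle that maintains two plateau values and multiplies their difference by a factor larger than one. Throughout, $\varepsilon$ is small.

#### 1) Passes and words

Failure of (5) is an open condition, and it occurs near every real zero of $G$ in $(-\alpha,\infty)$. We can therefore fix $\sigma_*\ne0$ in $(-\alpha,\infty)$ such that $G>0$ on the closed interval between $0$ and $\sigma_*$, and

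$$|G(\sigma+j\omega)|\ge r_*G(\sigma)\qquad(\omega\in\Omega,\ \sigma\text{ near }\sigma_*).\tag{14}$$

Here $r_*>1$, and $\Omega$ is a compact interval of positive length. Parts 2–5 do not use causality. Reflecting time in those parts if necessary, we assume $\sigma_*>0$.

Write $\tau_ax(t)=x(t+a)$ and $R_vx(t)=x(t-v(t))$.

- A *pass* is an operator $x\mapsto\tau_a(g*R_vx)$, with $a\in\mathbb R$ and a Borel function $|v|\le\varepsilon$.
- A *word* is a finite product of passes. Its *size* is the number of passes plus $\sum|a|$.
- A *mixture* is the expectation of a random word. Its size is the supremum of the sizes that occur.

The offset $a$ uses no jitter, since it will only determine when the next pattern is played. Mixtures fix constants and are closed under products and translations. For small $\beta$, a word of size $Z$ has norm at most $e^{CZ}$ for the norm $\sup_te^{-\beta|t-t'|}|x(t)|$, uniformly in $t'$.

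#### 2) Three Markov chains

Let $\mu_0(t)=\frac\lambda2e^{-\lambda|t|}$. For a small fixed $\lambda$,

$$|\mu_0*g/\mu_0-1|\le\int|g(r)|(e^{\lambda|r|}-1)\,dr\le\tfrac12.$$

Thus a translate $q_0$ of $\mu_0*g$ is a probability density with mean zero, exponential tails and Lipschitz logarithm. The operator $P_vx=R_v(q_0*x)$ describes the chain $\zeta'=\zeta-v(\zeta)+U$, where $-U$ has density $q_0$. Moreover, $q_0*P_v^n$ is a mixture.

We use three choices of $v$:

- the *trap*, $v=\varepsilon\operatorname{sgn}t$;
- the *repeller*, $v=-\varepsilon\operatorname{sgn}t$;
- the *double well*, $v=\varepsilon\operatorname{sgn}(t)\operatorname{sgn}(|t|-\ell)$.

Let $\beta$ be a small fixed multiple of $\varepsilon$, and let $V(t)=\cosh2\beta t$. Taylor expansion gives $\mathbb Ee^{\pm2\beta U}\le e^{2\beta\varepsilon}$ and

$$P_{\rm trap}V\le(1-c\varepsilon^2)V+C\varepsilon^2,\qquad P_{\rm rep}(1/V)\le(1-c\varepsilon^2)/V.\tag{15}$$

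Let $F(t)$ be the probability that the repeller chain tends to $+\infty$, when started at $t$ with one preliminary driftless step. By (15) and the stopped supermartingales $e^{\pm2\beta\zeta}$,

$$0\le F(t)\le Ce^{2\beta t},\qquad0\le1-F(t)\le Ce^{-2\beta t}.\tag{16}$$

**Lemma 3.** *The trap has an invariant law $\nu$ with $\int V\,d\nu\le C$. Write $\nu_a$ for its translate by $a$. For an integer $\ell\ge\varepsilon^{-3}$, the kernel $Q=q_0*P_{\rm well}^{\ell^2}$ satisfies*

$$\|Q(t,\cdot)-(1-F(t))\nu_{-\ell}-F(t)\nu_\ell\|_{TV}\le Ce^{-c\varepsilon\ell}\qquad(|t|\le3\ell).$$

*Proof.* We use Harris' theorem in the following form [14]. Suppose that $V\ge1$ and $\mathsf PV\le V/2+K$. Suppose also that any two transition laws from $\{V\le8K\}$ have overlap at least $c$. Then there is a unique invariant law $\nu$, and $\|\mathsf P^n(t,\cdot)-\nu\|_{TV}\le C'V(t)e^{-c'n}$, where $C',c'$ depend only on $K,c$.

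By (15), the first hypothesis holds for $\mathsf P=P_{\rm trap}^{n_0}$ with $n_0=\lceil C\varepsilon^{-2}\rceil$. For the second, take $|t|,|t'|\le C/\varepsilon$ and start $\zeta$ at $t$. The process $\zeta_i+(t'-t)(1-i/n_0)$ starts at $t'$ and ends at $\zeta_{n_0}$. Its transition laws are $O(\varepsilon)$ shifts of those of the trap.

Since $\log q_0$ is Lipschitz, each shift costs relative entropy $O(\varepsilon^2)$. The two endpoint laws thus have relative entropy at most $C$, and hence overlap at least $e^{-C}/2$ [15, Lemma 2.6]. Therefore

$$\|P_{\rm trap}^n(t,\cdot)-\nu\|_{TV}\le CV(t)e^{-c\varepsilon^2n}.\tag{17}$$

The moment bound follows from (15).

Now start the double-well chain in $|t|\le\ell/4$. Outside an event of probability $Ce^{-c\varepsilon\ell}$, it agrees with the repeller for $\lfloor\ell/4\varepsilon\rfloor$ steps. By (15), it then satisfies $|\zeta|\ge c_1\ell$, and its sign is the eventual sign of the repeller chain, with an error of the same form. For $\ell/4<|t|\le4\ell$, this first stage is unnecessary.

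From then on, the chain agrees with the trap centred at $\pm\ell$ until it changes sign. On the positive half-line, $e^{-2\beta\zeta}$ has expected increments at most $Ce^{-2\beta\ell}$, and the negative half-line is treated likewise. A sign change within $\ell^2$ steps therefore has probability at most $Ce^{-c\varepsilon\ell}$. Now apply (17) and average over the preliminary step. ∎

#### 3) Guided exponential tails

Let $\mu$ be a fixed high convolution power of the uniform law on $[-1,1]$. Put $q=\mu*g$ and $L(\sigma)=\log\hat q(\sigma)$. For $\sigma$ near $[0,\sigma_*]$, we have $|G(\sigma+j\omega)|/G(\sigma)\le1+C\min(\omega^2,1)$. Each uniform factor contributes at most $(1+c\omega^2)^{-1/2}$ to the corresponding ratio for $\hat q$. We can therefore arrange that

$$L''(\sigma)\ge c,\qquad|\hat q(\sigma+j\omega)|\le\hat q(\sigma)/(1+c\omega^2).\tag{18}$$

Let $X_\sigma=e^{\sigma t}L^2(\mathbb R)$, with operator norm $\|\cdot\|_\sigma$. Given $\Delta>0$, its *scaled coordinates* are defined by $x(t)=\Delta^{1/2}e^{\sigma t}y(\Delta t)$.

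Fix a smooth, compactly supported $\varphi\not\equiv0$ with $0\le\varphi\le1$. The operator $\mathcal H_\sigma=\frac12L''(\sigma)\partial^2+\varphi$ has a positive, simple, isolated top eigenvalue. Its normalised eigenfunction $\psi_\sigma$ is positive and depends continuously on $\sigma\in[0,\sigma_*]$.

**Lemma 4.** *For every $\vartheta>0$ there is $\theta\in(0,\vartheta)$ with the following property. Let $0<\sigma\le\sigma_*$ and $0<\Delta\le\min(\sqrt{\varepsilon\sigma},\theta\sigma)$. Then there are a rank-one projection $\Pi$ and an operator $B$, equal to a mixture of size $O(\Delta^{-2})$ times a factor $e^{O(\Delta^{-2})}$, such that:*

*(a) If $|\sigma'-\sigma|\le\theta\Delta$, then $\|B^n-\Pi\|_{\sigma'}\le Ce^{-cn}$. In the scaled coordinates of $X_{\sigma'}$, $\Pi$ is within $\vartheta$ of the orthogonal projection onto $\psi_\sigma$.*

*(b) If $0\le\sigma'\le\sigma$, then $\log\|B\|_{\sigma'}\le C(1+(\sigma-\sigma')^2/\Delta^2)$.*

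*Proof.* Set

$$v(t)=-\frac{\Delta^2}\sigma\varphi(\Delta t),\qquad Kx=e^{\sigma L'(\sigma)-L(\sigma)}\,\tau_{-L'(\sigma)}(q*x),$$

so that $|v|\le\varepsilon$. Put $N=\lceil\Delta^{-2}\rceil$ and $Y_i=(KR_v)^iK$.

We work in the scaled coordinates of $X_{\sigma'}$, with $|\sigma'-\sigma|\le\theta\Delta$. There

$$R_vy(\xi)=e^{\Delta^2\varphi(\xi)\sigma'/\sigma}\,y\big(\xi+\Delta^3\varphi(\xi)/\sigma\big)=y+\Delta^2(\varphi y+Ey),$$

with $\|Ey\|_2\le C\theta\|y\|_{H^1}$. The operator $K$ is a Fourier multiplier. By (18),

$$\|K^i\|\le C,\qquad\|K^i\|_{L^2\to H^1}\le C\sqrt{N/i}\qquad(1\le i\le N+1).$$

Taylor expansion of its symbol, together with (18), shows that

$$\big\|K^i-\exp\big(\tfrac12i\Delta^2L''(\sigma)\partial^2\big)\big\|\to0\qquad(\theta\to0).$$

This limit is uniform in the parameters when $i/N$ is bounded away from zero.

Duhamel's formula reads

$$Y_n=K^{n+1}+\Delta^2\sum_{i<n}K^{n-i}(\varphi+E)Y_i.$$

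Gronwall's inequality for the integrable singularity $t^{-1/2}$ gives $\|Y_i\|_{L^2\to H^1}\le C\sqrt{N/(i+1)}$ for $i\le N$. Removing $E$ therefore changes $Y_N$ by $O(\theta)$ in norm.

In the remaining expansion, the term of order $l$ in $\varphi$ is bounded by $C^{l+1}/l!$. It is a Riemann sum converging to the corresponding term of the perturbation series of $e^{\mathcal H_\sigma}$. Hence $\|Y_N-e^{\mathcal H_\sigma}\|\to0$ uniformly as $\theta\to0$.

It follows that $Y_N$ has a simple, real, dominant eigenvalue $\lambda_0\in[1,C]$ with a uniform spectral gap. Put $B=Y_N/\lambda_0$. The eigenvalue and its projection do not depend on $\sigma'$, because both are determined by the powers of $Y_N$ on compactly supported functions. This proves (a).

For (b), use $\|R_v\|_{\sigma'}\le e^{C\Delta^2}$ and $\|K\|_{\sigma'}\le e^{C(\sigma-\sigma')^2}$. ∎

#### 4) Producing an overshoot

**Lemma 5.** *For every $Z\ge e^{C/\sqrt\varepsilon}$ there is a word $W$ of size at most $Z$ such that $\int WF\,d\nu\le-e^{-Z}$.*

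*Proof.* Fix a small $\vartheta$, independent of $\varepsilon$, and take $\theta$ from Lemma 4. Define

$$p_0=\sigma_*,\qquad\Delta_i=\min(\sqrt{\varepsilon p_i},\theta p_i),\qquad p_{i+1}=p_i-\theta\Delta_i.$$

Let $I$ be the first index with $p_{I+1}\le\beta$. While $p_i\ge\varepsilon/\theta^2$, each step lowers $\sqrt{p_i}$ by at least $\theta\sqrt\varepsilon/2$. Only $O(1)$ further steps are needed, so $I\le C/\sqrt\varepsilon$. Also $\Delta_i\ge c\varepsilon$ and $1-\theta^2\le\Delta_{i+1}/\Delta_i\le1$.

Let $B_i,\Pi_i$ correspond to $(p_i,\Delta_i)$. On $X_{p_{i+1}}$, consecutive projections are close to the same rank-one orthogonal projection. Thus

$$\operatorname{tr}(\Pi_i\Pi_{i+1})\ge\tfrac12.\tag{19}$$

*Step 1: a negative trace at $\sigma_*$.* Put $\Delta=\Delta_0=\sqrt{\varepsilon\sigma_*}$ and $\chi(a)=\operatorname{tr}(\tau_a\Pi_0)$. Lemma 4(a) gives $|\chi(a)|\le Ce^{\sigma_*a-\theta\Delta|a|}$. Hence $\hat\chi$ is analytic and bounded by $C/\Delta$ in the strip $|\Re s-\sigma_*|\le\theta\Delta/2$.

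The same lemma gives $e^{-\sigma_*a}\chi(a)\ge1/2$ for $|a|\le c/\Delta$. Integrate against the Fejér kernel whose spectrum is $[-1,1]$. This shows that $|\hat\chi(\sigma_*+j\omega_1)|\ge c$ for some $|\omega_1|\le1$.

Let $\sigma'=\sigma_*-\theta\Delta/2$. Seen from $\sigma_*+j\omega_1$, the boundary segment $\sigma'+j\Omega$ has harmonic measure at least $e^{-C/\Delta}$. By subharmonicity of $\log|\hat\chi|$, some point $s_1$ of that segment satisfies $|\hat\chi(s_1)|\ge\exp(-e^{C/\Delta})$.

Choose an integer $1\le N\le e^{C/\Delta}$ with $r_*^N|\hat\chi(s_1)|\ge|\hat\chi(\sigma')|+4$, and set

$$\Phi(a)=G(\sigma')^{-N}e^{-\sigma'a}(g^{*N}*\chi)(a).$$

By (14), $\int|\Phi|\ge|\int\Phi|+4$, so the negative part of $\Phi$ has integral at least $2$. Also $|\Phi(a)|\le C^Ne^{-\theta\Delta|a|/2}$. Hence $\Phi(a)\le-c\Delta/N$ for some $|a|\le CN/\Delta$.

A positive multiple $W_0$ of the word $x\mapsto\tau_a(g^{*N}*x)$ therefore satisfies $\operatorname{tr}(\Pi_0W_0)=-1$. Its size and the modulus of the logarithm of its scalar factor are at most $e^{C/\sqrt\varepsilon}$. So is $\log\|W_0\|_\sigma$ for $0\le\sigma\le\sigma_*$.

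*Step 2: transport towards zero.* For integers $n_0$ and $\Lambda$, define

$$n_i=n_0\Lambda^i,\qquad W_{i+1}=B_i^{n_i}W_iB_i^{n_i},\qquad w_i=-\operatorname{tr}(\Pi_iW_i).$$

Since $p_l-p_{i+1}\le(i+1-l)\Delta_l$, Lemma 4(b) gives

$$\log\|W_i\|_{p_{i+1}}\le e^{C/\sqrt\varepsilon}+Cn_i\sum_{l\ge1}(l+1)^2\Lambda^{-l}.$$

Lemma 4(a) gives

$$\|W_{i+1}+w_i\Pi_i\|_{p_{i+1}}\le Ce^{-cn_i}\|W_i\|_{p_{i+1}}.$$

Choose $\Lambda$ to be a large constant, and then $n_0=\lceil e^{C'/\sqrt\varepsilon}\rceil$ with $C'$ large. The last error is then at most $\varepsilon4^{-I}$ for every $i\le I$. By (19) and induction, $w_i\ge4^{-i}$. In particular,

$$\|W_{I+1}+w_I\Pi_I\|_p\le\varepsilon w_I,\qquad p=p_{I+1}\in[\beta/2,\beta].\tag{20}$$

Because $\Lambda$ is constant, the total size is still at most $e^{C/\sqrt\varepsilon}$.

*Step 3: pairing with $F$ and $\nu$.* Let $\mathcal U$ be the positive combination of translations that acts as convolution with $\mathbf 1_{[-1,1]}$ in the scaled coordinates of $X_p$, at scale $\Delta_I$.

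By (16) and Lemma 3, both $e^{-pt}F(t)\,dt$ and $e^{pt}\nu(dt)$ have at least half their mass in $|t|\le C/\beta$. Since $\Delta_I\le2\beta$, the scaled versions of $\mathcal UF$ and $\nu\mathcal U$ each satisfy $\langle\psi_{p_I},y\rangle\ge c\|y\|_2$. This constant is independent of $\vartheta$, and their norms are at least $\varepsilon^C$.

For small $\vartheta$, (20) now gives

$$\int\mathcal UW_{I+1}\mathcal UF\,d\nu\le-\varepsilon^C4^{-I}.$$

The operator here is a mixture times a positive scalar whose logarithm has modulus at most $e^{C/\sqrt\varepsilon}$. Remove this scalar, and choose a word whose value is no larger than the average. ∎

#### 5) An amplifying cycle

Given a large $D$, put $Z=D^{1/20}$, $\ell=\lceil Z^2\rceil$ and $\varepsilon=C_1/\log^2D$. Choose $C_1$ so that Lemma 5 applies. Define

$$\kappa=-\int WF\,d\nu\ge e^{-Z},\qquad\rho=\nu-\nu_{2\ell},\qquad\mathcal C=WQ\tau_\ell.$$

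The signed measures $\nu W$ and $\nu_{2\ell}W$ have mass one. Their absolute exponential moments of order $\beta$, about $0$ and $2\ell$ respectively, are at most $e^{CZ}$. Since $Z\ll\varepsilon\ell$, Lemma 3 and (16) give

$$\nu WQ=(1+\kappa)\nu_{-\ell}-\kappa\nu_\ell+O(e^{-c\varepsilon\ell}),\qquad\nu_{2\ell}WQ=\nu_\ell+O(e^{-c\varepsilon\ell})$$

in total variation.

The measure $\rho\mathcal C-(1+\kappa)\rho$ therefore has mass zero and total variation $O(e^{-c\varepsilon\ell})$. Its absolute second moment is at most $e^{CZ}$. By the Cauchy–Schwarz inequality,

$$|\langle\rho,\mathcal Cy\rangle-(1+\kappa)\langle\rho,y\rangle|\le e^{-c\varepsilon\ell}\operatorname{Lip}(y).\tag{21}$$

Finally, condition each random offset drawn from $\mu_0$ to have modulus at most $\ell$. With weight $1+|t|$, this changes each Markov step by $O(e^{-c\ell})$ in norm, while the $n$th power of a step has norm $O(n)$. Thus (21) remains valid, and $\mathcal C$ now has size $O(\ell^3)\le\sqrt D$.

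#### 6) Realisation by a physical delay

Start the loop from rest with a unit pulse at the input of $G$ during $[-1,0]$. Define

$$M(t)=\sup\{|x(r)-x(r')|:\ r-\varepsilon\le r'\le r\le t\}.$$

The pulse raises $M$ to at least $c\varepsilon$. From then on, differentiating (3) gives $\sup_{r\le t}|\dot x(r)|\le CM(t)/\varepsilon$.

Let $t_0$ be the first time at which $M$ reaches some level $M_0\ge c\varepsilon$. We claim that some continuation of the jitter doubles $M$ within a time $\Theta$ that is independent of $t_0$ and of the past. Suppose not. Then every continuation satisfies $|\dot x|\le\Lambda_0:=CM_0/\varepsilon$ up to $t_0+\Theta$.

To realise passes $A_ix=\tau_{a_i}(g*R_{v_i}x)$ with $|a_i|\le\sqrt D$, set

$$t_i=t_{i-1}+D+a_i,\qquad\delta(t_{i-1}+D+t)=D+v_i(t)\quad(|t|\le D/3).$$

Set $\delta=D$ at all other times after $t_0$. Let $y_i(t)=x(t_i+t)$ for $|t|\le D/3$, extended continuously by constants. Then $y_i$ depends only on $A_1,\dots,A_i$, and

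$$|y_i(t)-A_iy_{i-1}(t)|\le C\Lambda_0D\,e^{\beta(|t|-D/4)}.\tag{22}$$

For $|t|\le D/4$, the discrepancy involves only the tail of $g$ beyond $D/13$, including the remnant of the pulse. For other $t$, the Lipschitz bound suffices. Over a word of size at most $\sqrt D$, the errors (22) change the pairing with $\rho$ by at most $\Lambda_0e^{-\beta D/5}$.

We first make this pairing nonzero. By the choice of $t_0$, there is $r\in[0,\varepsilon]$ with $|y_0(-r)-y_0(0)|=M_0$. Hence $y_0(t-r)-y_0(t)$ has fixed sign and modulus at least $M_0/2$ for $|t|\le c\varepsilon$.

The functional $y\mapsto\langle\nu,\tau_a(q_0*y)\rangle$ has a probability density with Lipschitz logarithm. Half its mass lies in an interval of length $C/\varepsilon$. For some $|a|\le C/\varepsilon$, this density therefore exceeds $c\varepsilon$ on $[-1,1]$. The contribution of the second well and the effect of truncating $\mu_0$ are negligible there.

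Take the first, randomised, pass with this offset. One of the choices $v=0$ and $v=r\mathbf 1_{|t|\le c\varepsilon}$ then gives

$$|d_0|\ge c\varepsilon^2M_0,\qquad d_0=\mathbb E\langle\rho,y_1\rangle.$$

Next play independent realisations of $\mathcal C$, and let $d_n$ be the expected pairing after $n$ cycles. By independence, (21) and (22),

$$|d_{n+1}-(1+\kappa)d_n|\le2\Lambda_0e^{-c\varepsilon\ell}\le\tfrac12\kappa|d_0|.$$

Thus $|d_n|\ge(1+\kappa/2)^n|d_0|$. On the other hand, $|d_n|\le C\Lambda_0D$. These bounds conflict after a number of cycles that does not depend on $t_0$ or $M_0$. Choosing $\Theta$ long enough to contain these cycles proves the claim.

Apply the claim repeatedly, restarting at each first doubling time. These times tend to infinity, since solutions are bounded on bounded intervals uniformly over the jitter. The resulting delay is measurable and satisfies $|\delta-D|\le\varepsilon$. It makes $M(t)$, and hence $\sup_{r\le t}|x(r)|$, grow exponentially. ∎

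### C. Proof of Theorem 3

#### 1) The case $k<k_J$

By (6), one robot has a simple real pole $-\lambda>-\gamma$. If the other robot also has real poles, then $g_1,g_2\ge0$. Otherwise its poles are $-a\pm jw$ with $a>\lambda$. In that case $g$ is a positive multiple of the convolution of a decaying exponential with

$$e^{-\lambda t}\int_0^te^{-(a-\lambda)r}\sin wr\,dr.$$

The integral is positive for $t>0$ and has a positive limit. Hence $g(t)\ge ce^{-\lambda t}$ away from $t=0$.

Put $v=\delta_1-D/2$ and $y(t)=x_1(t-\delta_2(t))$. Extend $x_1$ boundedly to the past. Then

$$x_1(t)=\int\tilde g_t(u)\,y(t-D/2-u)\,du+O(e^{-ct}),$$

$$\tilde g_t(u)=\int g_1(r)\,g_2(u-r-v(t-r))\,dr,$$

where the error term depends on the solution. The kernel $\tilde g_t$ has mass one and uniformly exponential tails.

For small $\varepsilon$, independent of $D$, this kernel is nonnegative. This is clear when all poles are real. In the mixed case, choose $u_0$ with $g_1,g_2\ge0$ on $[0,2u_0]$, which handles $u\le u_0$. For $u\ge u_0$, use $|\tilde g_t(u)-g(u)|\le C\varepsilon e^{-\lambda u}$. In both cases, $\tilde g_t$ is bounded below on compact subsets of some half-line $[u_0,\infty)$, uniformly in $t$.

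It follows that $\sup_{r\le t+1}|x_1|\le\sup_{r\le t}|x_1|+O(e^{-ct})$, so $x_1$ is bounded. Take $t_n\to\infty$ with $x_1(t_n)\to\bar x=\limsup x_1$. Positivity forces $y(t_n-D/2-\cdot)\to\bar x$ in $L^1_{\rm loc}[u_0,\infty)$. Therefore $x_1\to\bar x$ uniformly on $[t_n-R,\,t_n-u_0-1]$ for each $R$.

Apply the same one-step estimate to the infimum, starting from this window. The older history contributes a total error that vanishes as $R\to\infty$. Hence $\liminf x_1\ge\bar x$, and both robots converge to $\bar x$.

#### 2) The threshold $k_m$ and the case $k>k_m$

With $z=\omega^2/k$,

$$|G(j\omega)|^{-2}=\prod_{i=1}^2\big[(1-m_iz)^2+b_i^2z/k\big].$$

Condition (4) says that this polynomial exceeds one for $z>0$ and has positive slope at zero. Both its values and this slope decrease strictly with $k$, and the slope is negative for large $k$. Thus $k_m<\infty$, and (4) holds for $k<k_m$. For $k>k_m$, we have $|G(j\omega_0)|>1$ at some $\omega_0$.

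At $k=k_J$, continuity gives $g\ge0$. Then $g$ is a probability density, so (4) holds. Since (4) is open in $k$, we obtain $k_J<k_m$.

For $k>k_m$, choose $\omega_D\to\omega_0$ with $\omega_DD\in2\pi\mathbb Z$. Substituting $s=j\omega_D+\zeta/D$ in $e^{sD}=G(s)$ gives $e^\zeta=G(j\omega_D+\zeta/D)$. By Hurwitz's theorem, this has a root near $\log G(j\omega_0)$ for large $D$. That root has positive real part, so the constant delay is already unstable.

#### 3) The case $k_J<k<k_m$

Theorem 1 gives the lower bound. By (6), both polynomials $m_is^2+b_is+k$ are positive on $[-\gamma,\infty)$. A robot attaining the minimum in (6) has poles $-\gamma\pm jw$ with $w>0$, and no pole lies further right.

As $\sigma\downarrow-\gamma$, $G(\sigma)$ stays bounded while $|G(\sigma+jw)|\to\infty$. Hence $G$ is not a ridge function. Theorem 2, applied with $\delta_1\equiv D/2$, gives the upper bound. ∎
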